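# Classification of Rotation-Invariant Parametric Families Closed under Barycenters in 2-Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic confidence sets for Wasserstein barycenters are usually built inside a parametric family that contains the barycenters of its own members. We determine the structure of all such families of absolutely continuous measures on $\mathbb R^d$, $d\ge2$, that are invariant under rotations. Here "parametric" means only finite topological dimension, and no smoothness is assumed.

If each member is equivalent to Lebesgue measure on a connected open set, then the family either lies in one elliptical family or consists of shifted spherically symmetric measures. For arbitrary supports, its members consist of spherical shells and finitely many elliptical layers, and the family embeds into the Gaussian measures by an isometry that preserves barycenters. As a consequence, the multiplier bootstrap has coverage error $O(n^{-1/2}\log n)$ for every compactly supported, non-degenerate population on such a family. We also show that, for a non-elliptical template satisfying the same support condition, no finite-dimensional closed family of densities contains its location-scatter family.

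**Contents.** 1. Introduction. 2. Monge–Kantorovich distance for families closed under barycenters. 3. Bootstrap procedure for confidence sets. A. Proof of the classification. B. Location-scatter families and validity of the bootstrap. C. Auxiliary results.

## 1. Introduction

Images and shapes are often modelled as random deformations of an unknown template. When the observations $\nu_1,\dots,\nu_n\sim\mathbb P$ are probability measures on $\mathbb R^d$, the template and its estimator are commonly taken to be the barycenters of Agueh and Carlier (2011),
$$
\mu^*=\operatorname*{argmin}_\mu\int W_2^2(\mu,\nu)\,\mathbb P(d\nu),\qquad
\mu_n=\operatorname*{argmin}_\mu\sum_{j=1}^nW_2^2(\mu,\nu_j).
$$

Ebert, Spokoiny and Suvorikova (2017) calibrate a confidence ball around $\mu_n$ by randomly reweighting the summands. Their analysis rests on one structural property: the data, $\mu^*$, $\mu_n$ and all reweighted barycenters lie in a single finite-dimensional family. They use affine deformations with commuting matrices, which requires fixed principal axes. Kroshnin, Spokoiny and Suvorikova (2021a,b) remove commutativity for Gaussian measures.

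This leaves open which other shapes can be treated in the same way. Since the orientation of an object is usually arbitrary, we ask:

> Which finite-dimensional, rotation-invariant families of densities are closed under Wasserstein barycenters?

Two kinds of examples are known. The first consists of the Gaussian and other elliptical families (Gelbrich, 1990; Takatsu, 2011; Álvarez-Esteban et al., 2018). The second consists of spherically symmetric measures, whose barycenters are obtained by averaging radial quantiles (Boissard et al., 2015; Panaretos and Zemel, 2020; Chen and Zhang, 2024).

Related work starts from a given class of measures. Chen and Zhang (2024) give numerical evidence that elliptical laws with different generators have non-elliptical barycenters. Taskesen (2025) gives criteria for explicit transport on group orbits, and Zobel and Munk (2026) study closure on the real line. The closest earlier work is Aldrigo (2026), on the closure of location-scatter families with a normalized generator.

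We assume nothing about the form of the family. We prove that, under a connectedness condition on the supports, the two known kinds are the only ones (Theorem 2.1). Without that condition, the only further possibility is to combine them on separate layers (Theorem 2.2). In every case the distance and the barycenter are given by the Gaussian formulas. A separate argument shows that the location-scatter model of a non-elliptical template, under the same connectedness condition, cannot be made closed by adding finitely many parameters (Theorem 2.3). We do not classify families of singular measures, or general families without rotation invariance.

The proof differentiates a barycenter with respect to one weight. This shows that the tangent space of the family is invariant under a sequence of operators. The first is, up to a constant, the curvature operator of Otto (2001) and Lott (2008), so this step is a non-smooth version of Cartan's criterion for totally geodesic submanifolds. The main work is to show that a related operator acts nilpotently. This excludes all spherical harmonics of degree above two.

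Section 2 states the classification and Section 3 applies it to confidence sets. All proofs are in the Appendix.

## 2. Monge–Kantorovich distance for families closed under barycenters

Throughout, $d\ge2$. Let $\mathcal P_2^{ac}$ be the set of absolutely continuous probability measures on $\mathbb R^d$ with finite second moment. Let $T_\mu^\nu$ be the optimal map from $\mu$ to $\nu$.

A measure is *spherical* if it is invariant under $SO(d)$, and *elliptical* if it is an invertible affine image of a spherical measure. The location-scatter family of a template $\mu_0$ is
$$
\mathcal F(\mu_0)=\{(Ax+a)_\#\mu_0:\ A=A^\top>0,\ a\in\mathbb R^d\}.
$$
For spherical $\mu_0$ we call it an *elliptical family*.

Within an elliptical family, $W_2^2$ is the squared distance between the means plus
$$
\mathsf b^2(\Sigma,\Sigma')=\operatorname{tr}\bigl(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\bigr)=\|(T-I)\Sigma^{1/2}\|_F^2. \tag{2.1}
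$$
Here $\Sigma,\Sigma'$ are the covariances, and $T\ge0$ is the unique symmetric solution of $T\Sigma T=\Sigma'$. The covariance of the barycenter with weights $\lambda_j$ is the unique positive definite solution of
$$
\Sigma=\sum_j\lambda_j(\Sigma^{1/2}\Sigma^{j}\Sigma^{1/2})^{1/2}, \tag{2.2}
$$
where $\Sigma^j$ is the covariance of the $j$-th measure.

### 2.1. The case of rotation-invariant families

We use the following conditions on a non-empty family $\mathcal M\subset\mathcal P_2^{ac}$.

**(Bar)** *The barycenter of every compactly supported probability measure on $\mathcal M$ belongs to $\mathcal M$.*

**(Dim)** *The covering dimension of $(\mathcal M,W_2)$ is finite.*

**(Rot)** *If $\nu\in\mathcal M$ and $R\in SO(d)$, then $R_\#\nu\in\mathcal M$.*

Condition (Dim) holds, for instance, if $\mathcal M$ is homeomorphic to a subset of a Euclidean space. The last condition concerns a single measure.

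**(Con)** *The measure is equivalent to Lebesgue measure restricted to some connected open set.*

**Theorem 2.1.** *Let $\mathcal M\subset\mathcal P_2^{ac}$ satisfy (Bar), (Dim) and (Rot), and let each member satisfy (Con). Then either $\mathcal M$ is contained in one elliptical family, or every member of $\mathcal M$ is a translate of a spherical measure.*

This follows from the next result, which makes no assumption on supports.

**Theorem 2.2.** *Let $\mathcal M\subset\mathcal P_2^{ac}$ satisfy (Bar), (Dim) and (Rot). Then there are a spherical $\mu_0\in\mathcal M$, a finite Borel partition $(0,\infty)=J_0\cup\dots\cup J_p$, and a measurable map $O:(0,\infty)\to SO(d)$, with $O\equiv I$ if $d\ge3$, such that the following holds.*

*(i) For each $\nu\in\mathcal M$, writing $r=|x|$, we have $\mu_0$-almost everywhere*
$$
T_{\mu_0}^\nu(x)=
\begin{cases}
a(r)+c(r)\,x, & r\in J_0,\\
a(r)+O(r)A_iO(r)^\top x, & r\in J_i,\ i\ge1.
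\end{cases}
$$
*Here $c$ is scalar and the $A_i$ are constant positive definite matrices. As $\nu$ varies, the fields $y=a(r)+1_{J_0}(r)c(r)x$ stay in a finite-dimensional affine subspace of $L^2(\mu_0)$.*

*(ii) Put $\Sigma_i=\pi_iA_i^2$, where $\pi_i=d^{-1}\int_{|x|\in J_i}|x|^2d\mu_0>0$. For all $\nu,\nu'\in\mathcal M$,*
$$
W_2^2(\nu,\nu')=\|y-y'\|_{L^2(\mu_0)}^2+\sum_{i=1}^p\mathsf b^2(\Sigma_i,\Sigma_i'). \tag{2.3}
$$

*(iii) A weighted barycenter of finitely many members is obtained by averaging $y$ and solving (2.2) for each $\Sigma_i$.*

Write $y$ in orthonormal coordinates. Then
$$
\nu\longmapsto\mathcal N(y,I)\otimes\mathcal N(0,\Sigma_1)\otimes\dots\otimes\mathcal N(0,\Sigma_p)
$$
is an isometric embedding of $\mathcal M$ into the Gaussian measures, and it preserves barycenters.

**Remark 1 (Several layers do occur).** Let $\mu_0$ be uniform on $\{|x|<1\}\cup\{2<|x|<3\}$. Deform the two pieces by symmetric matrices $A_1,A_2$ with eigenvalues in $[1-\delta,1+\delta]$. Fix a smooth cutoff $\chi$ equal to $1$ near the ball and to $0$ near the shell.

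For small $\delta$, the optimal map between two members is the gradient of the convex function $\frac12\chi\,x^\top T_1x+\frac12(1-\chi)\,x^\top T_2x$, with $T_i$ as in (2.1). At the solution of (2.2) these functions average to $|x|^2/2$, so (Bar) holds. This is an absolutely continuous analogue of the nested-circles experiment of Ebert et al. (2017).

### 2.2. The case of a location-scatter family

For a general template, $\mathcal F(\mu_0)$ need not satisfy (Rot). The next result does not use that condition.

**Theorem 2.3.** *Let $\mu_0\in\mathcal P_2^{ac}$ satisfy (Con). Then $\mathcal F(\mu_0)$ is contained in some $\mathcal M\subset\mathcal P_2^{ac}$ satisfying (Bar) and (Dim) if and only if $\mu_0$ is elliptical.*

In particular, under (Con), the closure property that Ebert et al. (2017) quote from Álvarez-Esteban et al. (2018) requires an elliptical template. The closure of their commuting subfamilies is not affected.

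## 3. Bootstrap procedure for confidence sets

We use the procedure of Ebert et al. (2017) with the following weights.

**(W)** *The weights $w_j$ are iid, non-negative and independent of the data. They have unit mean, unit variance and a finite exponential moment.*

Let $\mu_n^\flat$ minimize $\sum_jw_jW_2^2(\cdot,\nu_j)$, with $\mu_n^\flat=\mu_n$ if all weights vanish. Put
$$
T_n=\sqrt n\,W_2(\mu_n,\mu^*),\qquad T_n^\flat=\sqrt n\,W_2(\mu_n^\flat,\mu_n).
$$
With $\mathbb P^\flat$ denoting probability given the data, the critical value is
$$
\mathfrak z_n^\flat(\alpha)=\inf\{z:\mathbb P^\flat(T_n^\flat>z)\le\alpha\}.
$$

**Theorem 3.1 (Bootstrap validity).** *Let $\mathcal M\subset\mathcal P_2^{ac}$ satisfy (Bar), (Dim) and (Rot). Let $\mathbb P$ be compactly supported on $\mathcal M$ and not a point mass. Under (W), for all $n\ge2$,*
$$
\sup_{0<\alpha<1}\bigl|\mathbb P\bigl(T_n>\mathfrak z_n^\flat(\alpha)\bigr)-\alpha\bigr|\le\mathtt C\,\frac{\log n}{\sqrt n},
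$$
*where $\mathtt C$ depends only on $\mathbb P$ and the law of the weights.*

Once Theorem 2.2 is known, this follows by the Gaussian approximation scheme of Ebert et al. (2017) and Kroshnin et al. (2021b).

## Appendix A. Proof of the classification

For an absolutely continuous $\mu$, let $\mathcal G=\mathcal G_\mu$ be the closure of $\{\nabla\chi:\chi\in C_c^\infty\}$ in $L^2(\mu;\mathbb R^d)$. Its orthogonal complement is $\mathcal D=\{w:\operatorname{div}(\mu w)=0\}$. Let $\Pi$ and $Q$ be the orthogonal projections onto $\mathcal G$ and $\mathcal D$.

The standard facts (F1)–(F5) and the elementary Lemma 5 are stated in Appendix C.

### A.1. The tangent space

For $\mu\in\mathcal M$ put
$$
\log_\mu\nu=T_\mu^\nu-\mathrm{id},\qquad K_\mu=\log_\mu\mathcal M,\qquad V_\mu=\operatorname{span}K_\mu,\qquad \mu[v]=(\mathrm{id}+v)_\#\mu.
$$
By (F1) and (F2), $V_\mu\subset\mathcal G_\mu$ and $\log_\mu$ is a homeomorphism onto $K_\mu$. Call $\mu$ *interior* if $K_\mu$ is a neighbourhood of $0$ in $V_\mu$.

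**Lemma 1.** *Assume (Bar) and (Dim), and let $k=\dim\mathcal M$.*

*(a) $\dim V_\mu=k$ for every $\mu\in\mathcal M$.*

*(b) If $v$ is an interior point of $K_\mu$ in $V_\mu$, then $\mu[v]$ is interior.*

*(c) If $\mu$ is interior, every $v\in V_\mu$ agrees $\mu$-a.e. with a Lipschitz gradient field on $\mathbb R^d$.*

*(d) Under (Rot), some spherical member is interior.*

*Proof.* **Step 1: Small weights.** Take $v_i=\log_\mu\nu_i\in K_\mu$ for $i\le m$. Let $\beta(\epsilon)$ be the barycenter of $\mu,\nu_1,\dots,\nu_m$ with weights $1-\sum\epsilon_i,\epsilon_1,\dots,\epsilon_m$. Composing the identity in (F3) with $X=T_\mu^\beta$ gives
$$
X-\mathrm{id}=\sum_i\epsilon_i\,(T_\beta^{\nu_i}\circ X-\mathrm{id}).
$$
Hence $X\to\mathrm{id}$ as $\epsilon\to0$, and (F2) gives $T_\beta^{\nu_i}\circ X\to T_\mu^{\nu_i}$. Therefore
$$
\log_\mu\beta(\epsilon)=\sum_i\epsilon_iv_i+o(|\epsilon|). \tag{A.1}
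$$

**Step 2: Dimension.** Let $E$ be the span of the $v_i$, and let $h=\sum c_iv_i$ with all $c_i>0$. On a small closed ball $D\subset E$ centred at $h$, choose an affine map $e:D\to(0,\infty)^m$ with $\sum e_i(v)v_i=v$.

Let $F$ be $\delta^{-1}\log_\mu$ followed by the orthogonal projection onto $E$. By (A.1), the continuous maps $v\mapsto F(\beta(\delta e(v)))$ converge uniformly to the identity on $D$ as $\delta\to0$. By Brouwer's theorem, for small $\delta$ this map and all its small perturbations cover a neighbourhood of $h$.

So $h$ is a stable value of $F$ on the compact set $\beta(\delta e(D))\subset\mathcal M$, and (F4) gives $\dim E\le k$. Hence $\dim V_\mu\le k$. Since $\mathcal M$ embeds in $V_\mu$, equality holds. This proves (a).

Taking $E=V_\mu$ shows more. Every interior point $h$ of the convex cone generated by $K_\mu$ is a positive combination of vectors of $K_\mu$ that span $V_\mu$. For such $h$,
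$$
\delta h\text{ is an interior point of }K_\mu\text{ for small }\delta>0. \tag{A.2}
$$
Part (b) follows from (a) and invariance of domain, applied to $\log_{\mu[v]}\circ\log_\mu^{-1}$.

**Step 3: Regularity.** Let $\mu$ be interior, and let $D\subset K_\mu$ be a closed ball about $0$. For $v,v'\in D$, let $\Psi_v(v')$ be $2\log_\mu$ of the midpoint of $\mu[v]$ and $\mu[v']$. This is jointly continuous, and $\Psi_0$ is the identity. So $\Psi_v$ has a zero $v'$ when $v$ is small.

Let $\nabla\varphi$ be the optimal map from $\mu[v]$ to $\mu[v']$. Then $\mu=(\nabla\psi)_\#\mu[v]$ with $\psi=\frac12\varphi+\frac14|x|^2$. Thus $\mathrm{id}+v=\nabla\psi^*$, which is 2-Lipschitz on $\mathbb R^d$. This proves (c).

**Step 4: Symmetry.** Let $\mu$ be the barycenter of the rotations of one member under Haar measure. It belongs to $\mathcal M$, and it is spherical by uniqueness. Rotations act linearly on $V_\mu$ and preserve $K_\mu$. Averaging over rotations gives an invariant interior point $h$ of the convex cone generated by $K_\mu$. By (A.2) and (b), $\mu[\delta h]$ is spherical and interior. ∎

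### A.2. Linearization of the barycenter

Fix an interior $\mu$ and write $V=V_\mu$. For $u\in V$, the matrix field $H_u=Du$ is bounded and symmetric. By (F5) it is well defined $\mu$-a.e. Define
$$
\mathcal A_u=QH_u|_{\mathcal G},\qquad \mathcal S_u=QH_u|_{\mathcal D},\qquad \mathcal B_u=\Pi H_u|_{\mathcal D}.
$$
Then $\mathcal S_u$ is self-adjoint and $\mathcal B_u=\mathcal A_u^*$. Since $H_uv+H_vu=\nabla(u\cdot v)$,
$$
\mathcal A_uv=-\mathcal A_vu\qquad(u,v\in V). \tag{A.3}
$$

**Lemma 2.** *Let $u\in K_\mu$, $X=\mathrm{id}+u$, $\nu=\mu[u]$ and $Z=V_\nu\circ X$. Then $I+H_u>0$ $\mu$-a.e., the map $\Pi:Z\to V$ is bijective, and*
$$
Z=\{z:\ \Pi z\in V,\ (I+H_u)z\in\mathcal G\}. \tag{A.4}
$$
*If $u$ is $\frac12$-Lipschitz, the element of $Z$ above $h\in V$ is $h-w$, where $w=(1+\mathcal S_u)^{-1}\mathcal A_uh$. In that case, as $h\to0$ in $V$,*
$$
T_{\mu[h]}^\nu\circ(\mathrm{id}+h)=X+(I+H_u)w+o(\|h\|)\quad\text{in }L^2(\mu). \tag{A.5}
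$$

*Proof.* Monotonicity of $X$ gives $I+H_u\ge0$. Its determinant is non-zero $\mu$-a.e., by the area formula and the absolute continuity of $\nu$.

We have $(I+H_u)\nabla\chi\circ X=\nabla(\chi\circ X)$ and $V_\nu\subset\mathcal G_\nu$. Hence $(I+H_u)Z\subset\mathcal G$. If $z\in\mathcal D$ and $(I+H_u)z\in\mathcal G$, then $\langle(I+H_u)z,z\rangle=0$, so $z=0$. Thus $\Pi$ is injective on $\{z:(I+H_u)z\in\mathcal G\}$.

For small $h\in V$, put $z=T_\nu^{\mu[h]}\circ X-\mathrm{id}$. Then $z\in Z$, and $z\to0$ as $h\to0$. Both $\mathrm{id}+z$ and $\mathrm{id}+h$ push $\mu$ to $\mu[h]$. So for $\chi\in C_c^\infty$,
$$
|\langle\nabla\chi,h-z\rangle|\le C_\chi(\|h\|^2+\|z\|^2).
$$
Finitely many such functionals separate the points of the finite-dimensional space $V+\Pi Z$. Hence $\|h-\Pi z\|\le C(\|h\|^2+\|z\|^2)$.

Injectivity gives $\|z\|\le C\|\Pi z\|$. It follows that $\|z\|=O(\|h\|)$ and $\Pi z=h+O(\|h\|^2)$. Therefore $V\subset\Pi Z$, and equality of dimensions proves bijectivity and (A.4).

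Now let $u$ be $\frac12$-Lipschitz. For $w\in\mathcal D$, the condition $Q(I+H_u)(h-w)=0$ reads $(1+\mathcal S_u)w=\mathcal A_uh$. This gives the formula for $w$, and $z=h-w+O(\|h\|^2)$.

The map $\sigma=X^{-1}\circ T_{\mu[h]}^\nu\circ(\mathrm{id}+h)$ preserves $\mu$ and satisfies
$$
\sigma+z\circ\sigma=\mathrm{id}+h.
$$
So $\sigma\to\mathrm{id}$ in $L^2(\mu)$. Composition with $\sigma$ then converges strongly to the identity, and hence uniformly on the unit ball of $Z$. Thus $\sigma=\mathrm{id}+w+o(\|h\|)$.

Finally, $X$ is Lipschitz and differentiable almost everywhere, and $w$ ranges over a finite-dimensional space. Dominated convergence gives $X\circ\sigma=X+(I+H_u)w+o(\|h\|)$, which is (A.5). ∎

From now on $\mu=\rho(r)\,dx$ is spherical and interior, and (Rot) holds. We extend $H_u,\mathcal A_u,\mathcal S_u,\mathcal B_u$ complex-linearly to $u\in V^{\mathbb C}$, and extend the dot product bilinearly.

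Let $R_\alpha$ be the rotation by angle $\alpha$ in the $(x_1,x_2)$-plane. A field has *weight* $m$ if $v(R_\alpha x)=e^{im\alpha}R_\alpha v(x)$. If $u$ has weight $\ell$, each of the four operators raises weights by $\ell$.

**Lemma 3.** *For $u,v\in V^{\mathbb C}$:*

*(a) $\mathcal B_u\mathcal S_u^j\mathcal A_uv\in V^{\mathbb C}$ for all $j\ge0$.*

*(b) If $u$ has a non-zero weight, then $\mathcal S_u^j\mathcal A_uv=0$ for large $j$.*

*(c) The field $w=\mathcal A_uv$ has a Lipschitz representative, and $Dw-Dw^\top=[H_u,H_v]$ $\mu$-a.e.*

*Proof.* Statements (a) and (c) are polynomial in $u$ and $v$. So we take $u,v$ real in Steps 1–3 and drop the subscript $u$.

**Step 1: Adding a third measure.** Take small $t_1>0>t_2$ and probability weights with $\lambda_1t_1+\lambda_2t_2=0$. By (F3), $\mu$ is the barycenter of $\mu[t_1u]$ and $\mu[t_2u]$.

Add a third measure $\mu[g]$, $g\in K_\mu$, with weight $\epsilon$, and multiply the other two weights by $1-\epsilon$. The new barycenter is $\mu[h]$ with $h\in V$, and $h\to0$ as $\epsilon\to0$.

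Insert (A.5) into the identity in (F3), using
$$
(I+tH)\,t(1+t\mathcal S)^{-1}\mathcal A=t\mathcal A+t^2\mathcal B(1+t\mathcal S)^{-1}\mathcal A.
$$
The terms $t_i\mathcal A$ cancel. We obtain $(1-N)h=\epsilon g+o(\epsilon+\|h\|)$, where
$$
N=\sum_i\lambda_it_i^2\,\mathcal B(1+t_i\mathcal S)^{-1}\mathcal A=-t_1t_2\,\mathcal B(1+t_1\mathcal S)^{-1}(1+t_2\mathcal S)^{-1}\mathcal A.
$$
Since $\|N\|<1$, we get $h/\epsilon\to(1-N)^{-1}g$. So $(1-N)^{-1}$ preserves the finite-dimensional space $V$, and hence so does $N$. Divide by $t_1t_2$, let $t_2\to0$ and expand in $t_1$. This proves (a).

**Step 2: If $w$ is tame and $H^jw\in\mathcal D$ for $j<2d$, then $H^jw\in\mathcal D$ for all $j$.**

Here a field is *tame* if its entries are finite sums of radial functions times spherical harmonics. For a square-integrable field, this means that its rotations span a finite-dimensional space. The elements of $V$ and the field $H$ are tame. Products and the projection $\Pi$ preserve tameness.

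Write $x=r\xi$ with $|\xi|=1$, and set $H=0$ where $\rho=0$. Put
$$
m_j=r^{d-1}\rho\,H^jw,\qquad a_j=\xi\cdot m_j,\qquad b_j=r^{-1}\operatorname{div}_\xi(m_j-a_j\xi).
$$
Both $a_j$ and $b_j$ are locally integrable functions of $r$, with values in a finite-dimensional space of smooth functions of $\xi$. By Lemma 5(i), $H^jw\in\mathcal D$ if and only if $\partial_ra_j+b_j=0$ in distributions on $r>0$. In particular, $a_i$ is locally absolutely continuous in $r$ for $i<2d$.

Fix $j$ and two points $x,x'$. Divide $z^j$ by the product of the characteristic polynomials of $H(x)$ and $H(x')$. The remainder is $\sum_{i<2d}c_i(x,x')z^i$, where the $c_i$ are polynomials in the entries of the two matrices. By the Cayley–Hamilton theorem, $m_j=\sum_ic_i(x,x')m_i$ holds at both points. Thus
$$
m_j(x)-m_j(x')=\sum_{i<2d}c_i(x,x')\bigl(m_i(x)-m_i(x')\bigr).
$$

Letting $x'\to x$ along a sphere gives $b_j=\sum_ic_i(x,x)b_i$. Along rays, the boundedness of the $c_i$ shows that $a_j$ is locally absolutely continuous. At points of approximate continuity of $H$ we then get $\partial_ra_j=\sum_ic_i(x,x)\partial_ra_i$ almost everywhere. Adding the two identities gives $\partial_ra_j+b_j=0$.

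**Step 3: Finite dimension.** Let $W_u=\operatorname{span}\{\mathcal S^j\mathcal Av:j\ge0,\ v\in V\}$. Suppose that $w\in W_u$ and $\mathcal B\mathcal S^jw=0$ for $j\le2d-2$. Then $H^jw=\mathcal S^jw\in\mathcal D$ for $j<2d$.

By Step 2, $H^jw\in\mathcal D$ for all $j$, so $\mathcal B\mathcal S^jw=0$ for all $j$. This means $w\perp W_u$, so $w=0$. Together with (a), this embeds $W_u$ in $V^{2d-1}$. Hence
$$
\dim W_u\le(2d-1)k. \tag{A.6}
$$

For small $t$, the measure $\mu[tu]$ is interior. Put $w_t=t(1+t\mathcal S)^{-1}\mathcal Av$. By Lemmas 1(c) and 2, $v-w_t$ is a Lipschitz gradient composed with $\mathrm{id}+tu$. So $w_t$ is Lipschitz, and $(I+tH)(H_v-Dw_t)$ is symmetric.

As $t$ and $v$ vary, the fields $w_t$ span the finite-dimensional space $W_u$. Therefore all elements of $W_u$ are Lipschitz, and $Dw_t/t\to D(\mathcal Av)$. The term of order $t$ shows that $HH_v-D(\mathcal Av)$ is symmetric. This is (c).

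**Step 4: Nilpotency.** By (A.6), the powers $j<(2d-1)k$ already span $W_u$. For each such $j$, the map $(u,v)\mapsto\mathcal S_u^j\mathcal A_uv$ is polynomial on a finite-dimensional space. Hence $W=\sum_{u\in V}W_u$ is finite-dimensional.

By polynomial extension, $\mathcal S_u^j\mathcal A_uv\in W^{\mathbb C}$ for all $j$ and all complex $u,v$. Only finitely many weights occur in $W^{\mathbb C}$, and $v$ is a sum of weight vectors. This proves (b). ∎

### A.3. Spherical harmonics in the tangent space

Let $\mathcal R=\{r:\rho(r)>0\}$, $\omega=e_1+ie_2$ and $\zeta=\omega\cdot x$. Note that $\omega\cdot\omega=0$ and $\omega\cdot\bar\omega=2$.

Averaging potentials against matrix coefficients of $SO(d)$ shows that $V^{\mathbb C}$ is spanned by Lipschitz fields $\nabla(\phi(r)F)$. Here $F$ is a homogeneous harmonic polynomial, whose degree we call the degree of the field, and $\phi\in C^{1,1}_{loc}(0,\infty)$.

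For $d\ge3$, the profile $\phi$ may be taken real, and $F$ may be replaced by any harmonic polynomial of the same degree. For $d=2$, we may take $F=\zeta^\ell$ or $F=\bar\zeta^\ell$.

Let $L$ be the largest degree that occurs. All weights in $V^{\mathbb C}$ lie in $[-L,L]$, and the vectors of weight $L$ have the form $\nabla(\phi\zeta^L)$.

Call a radial function *flat* if it is locally Lipschitz on $(0,\infty)$, bounded on $\mathcal R$, and has zero derivative a.e. on $\mathcal R$.

**Proposition 4.** *We have $L\le2$. The profiles of degrees one and two have zero derivative a.e. on $\mathcal R$. If $c(r)x\in V$, then $c$ has zero derivative a.e. on the part of $\mathcal R$ where some profile of degree two is non-zero.*

*Proof.* The proof uses only the conclusions of Lemma 3, and the fact that $V$ is a finite-dimensional, rotation-invariant space of Lipschitz gradients. Identities are understood $\mu$-a.e., and (F5) is used throughout.

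**Step 1: Two consequences of a flat quadratic mode.** Suppose that $L=2$ and $u=\phi\nabla\zeta^2\in V^{\mathbb C}$ with $\phi$ flat. Then $H_u=2\phi\,\omega\omega^\top$. We claim that
$$
w\in\mathcal D,\quad w(x)\in\operatorname{span}(x,\omega),\quad\mathcal B_uw=0\quad\Longrightarrow\quad\phi w=0. \tag{A.7}
$$
Indeed, $H_uw$ lies in $\mathcal D$ and is a multiple of $\omega$. So $\phi\,\omega\cdot w=0$ by Lemma 5(ii). Then $\phi w$ is itself a multiple of $\omega$. It lies in $\mathcal D$ by Lemma 5(iv), so it vanishes.

Now let $v\in V^{\mathbb C}$ be radial, or let $d=2$ and $v$ have weight greater than $-2$. Put $w=\mathcal A_uv$. Then $\mathcal B_uw$ has weight greater than $2$, so it vanishes.

Also $w(x)\in\operatorname{span}(x,\omega)$. For $d=2$ this is automatic. For $v=c(r)x$ we have $H_uv=\phi c\nabla\zeta^2$, and by equivariance its projection onto $\mathcal G$ is a limit of fields $\nabla(\chi(r)\zeta^2)$.

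By (A.7) and Lemma 3(c), $[\omega\omega^\top,H_v]=0$ on $\{\phi\ne0\}$. Applying this matrix to $\omega$ gives
$$
\omega^\top H_v\,\omega=0\quad\text{on }\{\phi\ne0\}. \tag{A.8}
$$
For $v=c(r)x$, the left side is $\zeta^2r^{-1}\partial_rc$. A profile of degree two with zero derivative on $\mathcal R$ is flat, because $H_u$ is bounded. So the last assertion of the proposition follows from the first two.

**Step 2: An equation for the profiles, $d\ge3$.** In Steps 2–4, a prime denotes differentiation in $s=r^2/2$. Let $\phi$ be a real profile of degree $\ell\ge1$. Put
$$
F=\zeta^\ell,\qquad G=\zeta^{\ell-1}x_3,\qquad u=\nabla(\phi F),\qquad v=\nabla(\phi G).
$$
Then
$$
H_u=\phi'F\,I+\phi''F\,xx^\top+\phi'(x\nabla F^\top+\nabla Fx^\top)+\phi D^2F. \tag{A.9}
$$
The quantities $\nabla F\cdot\nabla G$, $D^2F\,\nabla G$ and $D^2G\,\nabla F$ all vanish. Euler's identity therefore gives
$$
H_uv-H_vu=\kappa\,(G\nabla F-F\nabla G)=\kappa\,\zeta^{2\ell-2}\tau,
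$$
where $\kappa=2\phi'\bigl(s\phi'+(\ell-1)\phi\bigr)$ and $\tau=x_3\omega-\zeta e_3$.

The field $\tau$ is a complex infinitesimal rotation with $\tau\cdot x=\tau\cdot\omega=0$. So every square-integrable field $\chi(r)\zeta^j\tau$ lies in $\mathcal D$. Moreover, $H_u\tau=\phi'\zeta^\ell\tau$. With (A.3), this gives
$$
2\,\mathcal S_u^j\mathcal A_uv=(\phi'\zeta^\ell)^j\kappa\,\zeta^{2\ell-2}\tau.
$$
Lemma 3(b) now implies that, almost everywhere on $\mathcal R$,
$$
\phi'=0\qquad\text{or}\qquad s\phi'=-(\ell-1)\phi. \tag{A.10}
$$
For $\ell=1$, both alternatives say $\phi'=0$. We may therefore assume $L\ge2$.

**Step 3: The profiles of degree $L$ have zero derivative.** Let $\ell=L$. On the set where $\phi'\ne0$, (A.10) gives $\phi\ne0$ and $s\phi''=-L\phi'$. There (A.9) becomes
$$
H_u=\phi'F\,I+\phi\,U(D^2F)U,\qquad U=I-2xx^\top/r^2. \tag{A.11}
$$
The rotations of $\zeta^L$ span the harmonic polynomials of degree $L$, so (A.11) holds for all of them. Since $U^2=I$ and $D^2\zeta^L$ is nilpotent, $H_u$ is invertible almost everywhere on this set.

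Now take $G=\bar\zeta^{L-1}x_3$ and $v=\nabla(\phi G)$. Every $\mathcal B_u\mathcal S_u^j\mathcal A_uv$ has weight greater than $L$, so it vanishes by Lemma 3(a). Hence $H_u^j\mathcal A_uv=\mathcal S_u^j\mathcal A_uv=0$ for large $j$.

Thus $\mathcal A_uv=0$ on the set in question. Lemma 3(c) and (A.11) give $[D^2F,D^2G]=0$ there. But
$$
[D^2F,D^2G]\,e_3=2L(L-1)^2|\zeta|^{2L-4}\omega,
$$
which is non-zero almost everywhere. So the set is null.

**Step 4: $L=2$.** For a non-zero real profile $\phi$ of degree $L$, we now have
$$
u=L\phi\,\zeta^{L-1}\omega,\qquad H_u=L(L-1)\phi\,\zeta^{L-2}\omega\omega^\top.
$$
Put $w=\mathcal A_u\bar u$. By (A.3), $\bar w=-w$. The field $\mathcal B_uw\in V^{\mathbb C}$ has weight $L$, so it equals $L\phi_1\zeta^{L-1}\omega$ with $\phi_1'=0$.

Then $\mathcal S_uw=H_uw-\mathcal B_uw$ is a multiple of $\omega$, and it vanishes by Lemma 5(ii). On $\{\phi\ne0\}$ we obtain
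$$
\omega\cdot w=\gamma\zeta,\qquad\bar\omega\cdot w=-\bar\gamma\bar\zeta,\qquad\gamma=\frac{\phi_1}{(L-1)\phi},\qquad\gamma'=0.
$$
Multiply the identity in Lemma 3(c) by $\omega^\top$ on the left and by $\bar\omega$ on the right. This gives
$$
2(\gamma+\bar\gamma)=-8L^2(L-1)^2\phi^2|\zeta|^{2L-4}.
$$
The left side is radial. Since $d\ge3$, the function $|\zeta|$ is not constant on spheres. So $L=2$, and the case $d\ge3$ is complete.

**Step 5: A distinguished mode, $d=2$.** From here on, a prime denotes differentiation in $r$. Let $\theta$ be the polar angle and $x^\perp=(-x_2,x_1)$. For $\ell\ge1$, write
$$
u=\nabla(\phi\zeta^\ell)=P_+e^{i(\ell+1)\theta}\bar\omega+P_-e^{i(\ell-1)\theta}\omega,
$$
where $P_+=\frac12r^\ell\phi'$ and $P_-=P_++\ell r^{\ell-1}\phi$. These components satisfy
$$
rP_-'-(\ell-1)P_-=rP_+'+(\ell+1)P_+. \tag{A.12}
$$
On fields of weight zero, $Q$ takes the angular component. Hence
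$$
w_0:=\mathcal A_u\bar u=i\Omega\,x^\perp,\qquad\Omega=2r^{-2}\bigl((\ell+1)|P_+|^2+(\ell-1)|P_-|^2\bigr).
$$

There is nothing to prove if $L=0$, so let $\ell=L\ge1$. If $w_0=0$ for every $u$ of weight $L$, then $L=1$ and $P_+=0$, and we are done.

Otherwise, let $u$ maximize $\|\mathcal A_u\bar u\|^2$ over unit vectors of weight $L$. By (A.3), the variation of this function in the direction $v$ is $-4\operatorname{Re}\int H_uw_0\cdot\bar v\,d\mu$. Since $\mathcal B_uw_0\in V^{\mathbb C}$ has weight $L$, we get $\mathcal B_uw_0=-mu$ with $m=\|w_0\|^2>0$.

Put $w_j=\mathcal S_u^jw_0$. The two components of $w_1=H_uw_0+mu$ are
$$
\bigl(m-(\ell\pm1)\Omega\bigr)P_\pm. \tag{A.13}
$$

**Step 6: $w_1=0$.** For $j\ge1$, the field $\mathcal B_uw_j$ has weight greater than $L$, so $w_{j+1}=H_uw_j$. Suppose $w_1\ne0$. By Lemma 3(b) there is a last non-zero term $w_j$ with $j\ge1$. It satisfies $H_uw_j=0$ and has weight $q=j\ell$.

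Write $w_j=e^{iq\theta}(\alpha e_r+\beta e_\theta)$ and $\psi=r\rho\alpha$. Since $w_j\in\mathcal D$, the function $\psi$ is locally absolutely continuous and $\psi'=-iq\rho\beta$. It is integrable on $(0,\infty)$ and not identically zero.

Let $J$ be a component of $\{\psi\ne0\}$, and write $\psi=t^q$ on $J$ with $t$ continuous. Then $J\subset\mathcal R$ up to a null set, and $t\to0$ along some sequence tending to the right end of $J$.

The equation $H_uw_j=0$ reads $q\psi P_\pm'=(\ell\pm1)\psi'P_\pm$. So $P_\pm=c_\pm t^{\ell\pm1}$ on $J$. Substituting in (A.12), dividing by $t^\ell$ and integrating gives
$$
(\ell-1)c_-\,r/t+(\ell+1)c_+\,rt=\text{const}.
$$
The behaviour at the right end of $J$ forces $(\ell-1)c_-=0$.

If $c_+\ne0$, then $t$ is a non-zero multiple of $1/r$. So $J$ extends to $0$ and $P_+$ is unbounded there, which contradicts the continuity of $u$.

Hence $c_+=0$. On the annulus over $J$, the field $u$ is then zero if $\ell\ge2$, and a constant multiple of $\omega$ if $\ell=1$. In both cases $H_u=0$ there. Since $w_j\ne0$ on this annulus, we must have $j=\ell=1$ and $w_1=mc_-\omega$.

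Then $\beta=i\alpha$, so $\psi'=\psi/r$. Thus $\psi$ is a non-zero multiple of $r$, which contradicts its behaviour at the right end. Therefore $w_1=0$.

**Step 7: $L=2$.** The expressions (A.13) vanish and $m>0$. So at almost every $r\in\mathcal R$, at most one of $P_\pm$ is non-zero.

Where $P_+\ne0$, (A.13) shows that $|P_+|/r$ is constant, while (A.12) gives $rP_+'=-(\ell+1)P_+$. These are incompatible, so $P_+=0$.

Where $P_-\ne0$, (A.13) shows that $\ell\ge2$ and that $|P_-|/r$ is constant, while (A.12) gives $rP_-'=(\ell-1)P_-$. So $\ell=2$.

We conclude that $u=\phi\nabla\zeta^2$, where $\phi$ is flat and has constant modulus on $J=\mathcal R\cap\{\phi\ne0\}$.

**Step 8: The other modes.** Let $v\in V^{\mathbb C}$ have weight $1$ or $2$, with components $\tilde P_\pm$. We show that $\tilde P_+=0$ on $J$.

For weight $1$, apply (A.8) to $v$ and to $\bar v$. This gives $r\tilde P_+'=2\tilde P_+$ and $\tilde P_-'=0$. Then (A.12) yields $\tilde P_+=0$.

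For weight $2$, (A.8) gives $r\tilde P_+'=3\tilde P_+$. Put
$$
w=\mathcal A_u\bar v=4i\phi\,r^{-1}\overline{\tilde P_-}\,x^\perp.
$$
The field $\mathcal B_u\mathcal S_uw$ has weight $4$, so it vanishes. By (A.7), $\mathcal S_uw=0$ on $J$. Thus $\mathcal B_uw\in V^{\mathbb C}$ equals $H_uw$ on $J$, and its components there are $0$ and $-8\phi^2\overline{\tilde P_-}$.

Equation (A.12) for $\mathcal B_uw$ gives $r\tilde P_-'=\tilde P_-$. Equation (A.12) for $v$ then gives $6\tilde P_+=0$.

Finally, $1_J$ agrees on $\mathcal R$ with a multiple of the flat function $|\phi|^2$. By Lemma 5(iv), restriction to $\{|x|\notin J\}$ commutes with all our operators. The restricted measure and the restricted space therefore satisfy the conclusions of Lemma 3. The restricted space has smaller dimension, because $u$ restricts to zero. Induction on $\dim V$ completes the proof. ∎

### A.4. Proof of Theorem 2.2

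Take for $\mu_0$ the spherical interior member $\mu$ of Lemma 1(d).

**Step 1: The layers.** Let $\Phi$ be the space of flat functions $\phi$, modulo equality a.e. on $\mathcal R$, such that $\phi\nabla\zeta^2\in V^{\mathbb C}$.

For a constant matrix $G$, we have $\Pi(Gx)=\frac12(G+G^\top)x$. Flat functions commute with $\Pi$. For $u_j=\phi_j\nabla\zeta^2$, these two facts give
$$
\mathcal B_{u_1}\mathcal A_{u_1}\bar u_2=-8\phi_1^2\bar\phi_2\,\nabla\zeta^2.
$$
By Lemma 3(a) and polarization, $\Phi$ is closed under the products $\phi_1\bar\phi_2\phi_3$.

The functions $\phi_1\bar\phi_2$ therefore span a finite-dimensional algebra that is closed under conjugation. Such an algebra is spanned by the indicators of disjoint non-null sets $J_1,\dots,J_p\subset\mathcal R$. The space $\Phi$ is a module over this algebra, and every $\phi_1\bar\phi_2$ is constant on each $J_i$. So $\Phi$ has a basis $\phi_1,\dots,\phi_p$ with $|\phi_i|=1_{J_i}$. Let $J_0$ be the remaining set of radii.

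If $d\ge3$, we may take $\phi_i$ real. Let $u=\phi_iMx$ and $v=\phi_iM'x$, with $M=e_1e_1^\top-e_3e_3^\top$ and $M'=e_1e_2^\top+e_2e_1^\top$. Then
$$
\mathcal B_u\mathcal S_u\mathcal A_uv=\tfrac18\phi_i^4M'x.
$$
So $1_{J_i}\in\Phi$, and we may take $\phi_i=1_{J_i}$ and $O=I$. If $d=2$, let $O(r)$ be the rotation by $-\frac12\arg\phi_i(r)$ for $r\in J_i$.

For a matrix $G$, write
$$
G^{(i)}=1_{J_i}(r)\,O(r)GO(r)^\top x.
$$
The coefficients of this field agree on $\mathcal R$ with flat functions. Hence $\Pi G^{(i)}=\frac12(G+G^\top)^{(i)}$. The degree-two part of $V$ is spanned by the fields $M^{(i)}$ with $M$ symmetric and trace-free.

**Step 2: Radial modes are constant on each layer.** Let $u=c(r)x\in V$ be small. Proposition 4 and (A.3) give $\mathcal A_uV=0$. Indeed, $H_vu$ is radial if $v$ has degree zero, vanishes if $v$ has degree one, and is a flat multiple of a gradient if $v$ is a mode of degree two.

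By Lemma 2, $V_\nu\circ X=V$ for the spherical interior measure $\nu=\mu[u]$. After identifying radii through $X$, the space $\Phi$ attached to $\nu$ is therefore $\Phi/(1+c)$. By Step 1 it is closed under triple products. So $\phi_i/(1+c)^2\in\Phi$, and $c$ is constant on $J_i$.

**Step 3: Each layer can be dilated.** We first record an observation. Let $V'\subset\mathcal G$ be finite-dimensional. Suppose that $X_j\ne\tilde X_j$ lie in $\mathrm{id}+V'$, that both sequences converge to $X$, and that $(X_j)_\#\mu=(\tilde X_j)_\#\mu$. Then any limit $v$ of the normalized differences is a unit vector of $V'$ with
$$
\int\nabla\chi(X)\cdot v\,d\mu=0\qquad\text{for all }\chi\in C_c^\infty. \tag{A.14}
$$
This is impossible for $X=\mathrm{id}$. So push-forward is injective near $\mathrm{id}$ in $\mathrm{id}+V'$.

Take non-commuting symmetric trace-free matrices $M,M'$, and let $A=I+tM$ with $t\ne0$ small. Let $K$ be the skew solution of $AK+KA=[A,M']$. Then $K\ne0$, and $A(M'-K)$ is symmetric.

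By (A.4), $(M'-K)^{(i)}$ belongs to the space $Z$ of the interior measure $\mu[tM^{(i)}]$. So for small $\epsilon\ne0$ and $G=A+\epsilon(M'-K)$, the map $\mathrm{id}+(G-I)^{(i)}$ pushes $\mu$ to a member of $\mathcal M$.

Replacing $G$ by $|G|=(GG^\top)^{1/2}$ does not change this member, because $\mu$ is uniform on spheres. Apply the observation with $V'=V+\mathbb RI^{(i)}$. It shows that $\mathrm{id}+(|G|-I)^{(i)}$ is the optimal map to this member, so $(|G|-I)^{(i)}\in V$. As $G$ is not symmetric, $\operatorname{tr}|G|>\operatorname{tr}G=d$. Therefore $I^{(i)}\in V$.

We have shown that
$$
V=Y\oplus\bigoplus_{i=1}^p\{S^{(i)}:S=S^\top\},
$$
where $Y$ consists of fields $a(r)+1_{J_0}c(r)x$ with $\partial_ra=0$ a.e. on $\mathcal R$. Together with $I+H_u>0$, this proves (i).

**Step 4: Transport between two members.** Let $\nu,\nu'\in\mathcal M$, and write $X=T_\mu^\nu=y+\sum A_i^{(i)}$ and $u=X-\mathrm{id}$.

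We have $\mathcal A_uY=0$. For $v=a(r)$ this follows from (A.3) and $H_v=0$. For a radial $v$ supported over $J_0$, the field $H_uv$ is radial. So (A.4) and a dimension count give
$$
Z=Y\oplus\bigoplus_i\{(SA_i)^{(i)}:S=S^\top\}.
$$
Consequently,
$$
T_\nu^{\nu'}\circ X=\tilde y+\sum_i(T_iA_i)^{(i)},\qquad\tilde y\in y+Y, \tag{A.15}
$$
with symmetric matrices $T_i$. Monotonicity on a sphere gives $T_i\ge0$.

It remains to identify $\tilde y$ and $T_i$. Let $\nu_t\in\mathcal M$ be the geodesic from $\nu$ to $\nu'$, and put
$$
X_t=T_\mu^{\nu_t},\qquad\tilde X_t=(1-t)y+t\tilde y+\sum_i\bigl|((1-t)I+tT_i)A_i\bigr|^{(i)}.
$$
Both are continuous paths in $\mathrm{id}+V$. Both push $\mu$ to $\nu_t$, and they agree at $t=0$.

The set of $t$ where they agree is closed. It is also open. Otherwise (A.14) would give a unit vector $v\in V$ orthogonal to $V_{\nu_t}\circ X_t$, whereas Lemma 2 says that $\Pi$ maps this space onto $V$.

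Hence $X_1=\tilde X_1$, that is, $\tilde y=y'$ and $T_iA_i^2T_i=(A_i')^2$. Computing $\|T_\nu^{\nu'}\circ X-X\|^2$ from (A.15) and (2.1) proves (ii).

If $\nu$ is a weighted barycenter, insert (A.15) into the identity in (F3). This shows that $y$ is the weighted average and that, on each layer, the matrices $T_i$ average to $I$. The latter condition is (2.2). This proves (iii). ∎

### A.5. Proof of Theorem 2.1

Under (Con), $\mathcal R$ is an interval up to a null set. A locally Lipschitz function with zero derivative a.e. on an interval is constant. So all the functions $a$ and $\phi_i$ are constant on $\mathcal R$.

If $p=0$, every $T_{\mu_0}^\nu$ has the form $a+c(r)x$, so $\nu$ is a translate of a spherical measure. Otherwise $p=1$ and $J_1=\mathcal R$ up to a null set. Then every $T_{\mu_0}^\nu$ is affine, and $\mathcal M\subset\mathcal F(\mu_0)$. ∎

## Appendix B. Location-scatter families and validity of the bootstrap

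### B.1. Proof of Theorem 2.3

If $\mu_0$ is elliptical, its elliptical family satisfies (Bar) and (Dim).

Conversely, let $\mathcal F(\mu_0)\subset\mathcal M$. We may assume that $\mu_0$ is centred. Let $U$ be the open set from (Con). For non-zero vectors $a,e$, let $\tau_{a,e}$ be the increasing map from the law of $a\cdot x$ to the law of $e\cdot x$ under $\mu_0$. It is a homeomorphism between the intervals $a\cdot U$ and $e\cdot U$, with inverse $\tau_{e,a}$.

Fix $A>0$ and put $\nu=A_\#\mu_0$. For a unit vector $e$, the measure $(ee^\top)_\#\mu_0$ is a limit of members of $\mathcal M$. The optimal map from $\nu$ to it is $z\mapsto\tau_{Ae,e}(e\cdot z)\,e$. By (F2) and Lemma 1(a), this map lies in $\mathrm{id}+V_\nu$ and depends continuously on $e$. So the functions
$$
f_e(x)=\tau_{Ae,e}(Ae\cdot x)
$$
span a space of some finite dimension $N$.

We now use the differentiation argument from the Darmois–Skitovich theorem. Any $N+1$ of these functions with pairwise non-parallel directions satisfy a linear relation on $U$. Choose a term with a non-zero coefficient. Each of the other $N$ terms is annihilated by a derivative in a direction orthogonal to its own vector $Ae$, but not to the chosen one. Applying all these derivatives shows that the chosen $\tau$ is a polynomial of degree less than $N$.

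Hence $\tau_{Ae,e}$ is such a polynomial for all but finitely many directions, and by continuity for all directions.

Every pair with $a\cdot e>0$ has the form $(Ae,e)$ for some $A>0$. For such a pair, both $\tau_{a,e}$ and its inverse are polynomials, so they are affine. The standardized law of $a\cdot x$ is therefore locally constant in $a\ne0$, and hence constant.

The characteristic function of $\mu_0$ thus depends only on $a^\top\Sigma a$, where $\Sigma$ is the covariance of $\mu_0$. So $\mu_0$ is elliptical. ∎

### B.2. Proof of Theorem 3.1

**Step 1: Linearization.** Let $\vartheta=(y,\Sigma_1,\dots,\Sigma_p)$, and let $D(\vartheta,\vartheta')$ be the right side of (2.3). This function is smooth. Its Hessian in $\vartheta$ is positive definite, because $\Sigma\mapsto\operatorname{tr}\Sigma^{1/2}$ has a negative definite Hessian.

The data lie in a compact convex set
$$
\Theta=\{\|y\|\le R,\ R^{-1}I\le\Sigma_i\le RI\}.
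$$
The right side of (2.2) preserves these bounds. By Brouwer's theorem and uniqueness, all weighted barycenters lie in $\Theta$.

By Theorem 2.2(iii), the barycenter $\vartheta_\lambda$ is the critical point of $\sum\lambda_jD(\cdot,\vartheta_j)$. By continuity of barycenters, the parameter $\vartheta^*$ of $\mu^*$ is the critical point of $\mathbb ED(\cdot,\vartheta_1)$. Put
$$
F_j=\nabla^2D(\vartheta^*,\vartheta_j),\qquad F=\mathbb EF_1,\qquad\psi_j=-F^{-1}\nabla D(\vartheta^*,\vartheta_j).
$$
The $\psi_j$ are bounded and centred. They are not almost surely zero, because $\mathbb P$ is not a point mass.

Suppose that $\sum\lambda_j\psi_j$ and $\sum\lambda_jF_j-F$ are $O(\delta)$. Strong convexity on $\Theta$ and Taylor's formula then give
$$
\vartheta_\lambda-\vartheta^*=\sum_j\lambda_j\psi_j+O(\delta^2).
$$
Within distance $O(\delta)$ of $\vartheta^*$, we also have $D^{1/2}(\vartheta,\vartheta')=(1+O(\delta))|\vartheta-\vartheta'|_*$ for a fixed Euclidean norm $|\cdot|_*$.

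Take $\delta=C\sqrt{\log n/n}$. By Hoeffding's inequality, with probability $1-O(1/n)$ the sample means of $\psi_j$, $F_j$ and $\psi_j\psi_j^\top$ are within $\delta$ of their expectations. Call this event $E$.

By Bernstein's inequality, with conditional probability $1-O(1/n)$ the sample means of $w_j-1$, $(w_j-1)\psi_j$ and $(w_j-1)F_j$ have norm at most $\delta$. On these events,
$$
T_n=\Bigl|\frac1{\sqrt n}\sum_j\psi_j\Bigr|_*+O(\sqrt n\,\delta^2),\qquad
T_n^\flat=\Bigl|\frac1{\sqrt n}\sum_j(w_j-1)\psi_j\Bigr|_*+O(\sqrt n\,\delta^2).
$$

**Step 2: Gaussian approximation and comparison.** Work in the range of $\operatorname{Var}\psi_1$. Let $G$ be the distribution function of $|\gamma|_*$, where $\gamma\sim\mathcal N(0,\operatorname{Var}\psi_1)$. It has a bounded density.

By (F6), each of the two sums is within $O(n^{-1/2})$ of the Gaussian law with the same covariance, uniformly over convex sets. For the second sum this holds conditionally on data in $E$, once $n$ is large. On $E$, Pinsker's inequality shows that the two Gaussian laws are within $O(\delta)$ in total variation.

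Thus the distribution function of $T_n$, and on $E$ the conditional distribution function of $T_n^\flat$, are uniformly within $\Delta=C\log n/\sqrt n$ of $G$. On $E$, the value $\mathfrak z_n^\flat(\alpha)$ therefore lies between the deterministic quantiles of $G$ at levels $1-\alpha\mp\Delta$. The coverage error is at most $2\Delta+O(1/n)$. Enlarging the constant covers small $n$. ∎

## Appendix C. Auxiliary results

**(F1)** (Ambrosio et al., 2008, Sections 6.2 and 8.5.) For $\mu\in\mathcal P_2^{ac}$ and $\nu$ with finite second moment, the optimal plan is unique. It is induced by the unique gradient of a convex function that pushes $\mu$ to $\nu$. Moreover, $T_\mu^\nu-\mathrm{id}\in\mathcal G_\mu$. If $\nu\in\mathcal P_2^{ac}$, then $T_\nu^\mu\circ T_\mu^\nu=\mathrm{id}$ $\mu$-a.e.

**(F2)** Let $\mu\in\mathcal P_2^{ac}$. If $(Y_j)_\#\mu\to\nu$ in $W_2$ and $\|Y_j-\mathrm{id}\|\to W_2(\mu,\nu)$, then $Y_j\to T_\mu^\nu$ in $L^2(\mu)$. Indeed, the plans converge to the unique optimal plan. This gives convergence in measure, and the norms converge too.

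**(F3)** (Agueh and Carlier, 2011; Le Gouic and Loubes, 2017.) A compactly supported law on $\mathcal P_2^{ac}$ has a unique barycenter, which depends $W_2$-continuously on the law. If $\beta\in\mathcal P_2^{ac}$ is the barycenter of $\nu_j$ with weights $\lambda_j$, then
$$
\sum_j\lambda_jT_\beta^{\nu_j}=\mathrm{id}\quad\beta\text{-a.e.}
$$
Conversely, if convex potentials of the maps $T_\beta^{\nu}$ average to $|x|^2/2$ on $\mathbb R^d$, then $\beta$ is the barycenter.

**(F4)** (Hurewicz and Wallman, 1941, Theorem VI.1.) Let $F$ be a continuous map from a compact metric space of covering dimension less than $m$ into $\mathbb R^m$. Then every value of $F$ is unstable: it is omitted by continuous maps arbitrarily close to $F$.

**(F5)** Locally Lipschitz functions are differentiable almost everywhere. If two of them agree on a measurable set, their derivatives agree almost everywhere on that set.

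**(F6)** (Bentkus, 2005.) Let $\xi_j\in\mathbb R^m$ be independent and centred, and let their sum have invertible covariance $\Gamma$. On convex sets, the law of the sum differs from $\mathcal N(0,\Gamma)$ by at most $Cm^{1/4}\sum_j\mathbb E|\Gamma^{-1/2}\xi_j|^3$.

**Lemma 5.** *Let $\mu=\rho\,dx$ be a finite measure.*

*(i) If $g$ is locally Lipschitz and $\nabla g\in L^2(\mu)$, then $\nabla g\in\mathcal G$. Gradients of functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$ are dense in $\mathcal G$.*

*(ii) If $\gamma$ is a complex function and $\gamma\omega\in\mathcal D$, then $\gamma=0$ $\mu$-a.e.*

*Suppose in addition that $\mu$ is spherical.*

*(iii) Square-integrable fields $c(r)x$ lie in $\mathcal G$. Square-integrable fields that are tangent to the spheres and divergence-free on each sphere lie in $\mathcal D$.*

*(iv) Multiplication by a flat function commutes with $\Pi$.*

*Proof.* (i) Truncate $g$, cut it off at infinity and mollify. Dominated convergence applies at each stage, because $\mu$ is absolutely continuous. For the second claim, multiply $\chi-\chi(0)$ by cutoffs at $0$ and at infinity. The gradients stay bounded and converge almost everywhere.

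(ii) The integrable function $\rho\gamma$ is annihilated by $\partial_1+i\partial_2$. Its Fourier transform is continuous and vanishes outside a proper subspace, so it is zero.

(iii) For bounded $c$ with compact support, $c(r)x$ is the gradient of a Lipschitz function, and the general case follows by approximation. The second claim follows by integrating by parts on each sphere.

(iv) For flat $\phi$ and $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, we have $\phi\nabla\chi=\nabla(\phi\chi)$ $\mu$-a.e. By (i), multiplication by $\phi$ preserves $\mathcal G$. So does its adjoint, which is multiplication by $\bar\phi$. ∎
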